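# $L_1$-consistent estimation of the error density in random design linear regression with almost as many parameters as observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear regression model with $n$ observations and $p=p_n$ unrestricted coefficients. The design points are i.i.d. with an arbitrary unknown distribution, and the errors are i.i.d., centered and independent of the design. We determine how large $p$ may be if the error density is to be estimated with expected $L_1$ error tending to zero, uniformly in the design distribution and the coefficients. For the class of all densities with a finite moment of some order greater than two, this is possible if and only if $(n-p)\log n/n\to\infty$. We also settle every tail class $\mathbf E\,e^{w(|\epsilon|)}<\infty$ in which $w$ is nondecreasing, convex in $\log x$, and large enough to imply such a moment. Only two thresholds occur: the one above if $\int_1^\infty w(x)x^{-2}dx<\infty$, and $n-p=n^{1-o(1)}$ otherwise.

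*AMS classification:* Primary 62G07; secondary 62G20, 62J05.

*Key words and phrases:* Density estimation, $L_1$ error, residuals, high-dimensional regression, universal consistency, moment problem.

## 1 Introduction

This paper asks how well a regression function has to be known before the density of the errors can be estimated. The data are $\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$, where

$$Y_i=m(X_i)+\epsilon_i,\qquad m(x)=\beta\cdot x,\qquad \beta\in\mathbb R^p,$$

and $p=p_n$ may grow with $n$. The $X_i$ are i.i.d. with a completely arbitrary law $\mathbf P_X$ on $\mathbb R^p$. The errors are i.i.d., independent of the design, and have mean zero and density $f$. Both $\beta$ and $\mathbf P_X$ may change with $n$. Since $\mathbf P_X$ is arbitrary, the model covers regression functions from any known $p$-dimensional linear space of functions, such as splines or piecewise constant functions. The goal is to estimate $f$ in $L_1$.

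Devroye, Felber, Kohler and Krzyżak (2012) proved that a kernel estimate applied to residuals is $L_1$-consistent for every $f$, as long as the residuals come from a consistent regression estimate. Györfi and Walk (2012) treated heteroscedastic errors, and Efromovich (2005) obtained oracle rates under smoothness conditions. All these results rest on consistent estimation of $m$. In our model that requires $p/n\to0$, even if design and errors are normal. Beyond this range the residuals in general have the wrong distribution (Bickel and Freedman (1983); see also Mammen (1996)).

Two earlier works are closest to ours. For normal and elliptical designs with $p/n\to\kappa\in(0,1)$, El Karoui and Purdom (2018) proposed to deconvolve a normal term from the leave-one-out residuals. They point out that this correction depends on the design distribution. Fan, Shen, Wang and Wu (2026) estimate the common law of i.i.d. regression coefficients by a method of moments. Under conditions on the design they obtain Wasserstein consistency from $N^{1-o(1)}$ linear measurements of $N$ coefficients, and they prove a matching lower bound. Their problem is related to ours because the residuals are $n-p$ linear measurements of the $n$ errors.

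We show that neither consistent regression estimation nor any assumption on the design law is needed. If $n-p$ is of larger order than $n/\log n$, then a single estimate is $L_1$-consistent for all densities with a finite moment of some order greater than two. This condition cannot be weakened, not even for stretched exponential tails. For tail classes light enough to force Carleman's condition, the exact condition becomes $n-p=n^{1-o(1)}$. This second threshold has the form found by Fan et al. (2026). What is new about it here is that it holds in $L_1$, for every design law, and for all these tail classes.

Section 2 constructs the estimates, Section 3 states the results, and the proofs are in Section 4.

## 2 Definition of the estimates

Put $k=n-p$ and suppose that $k\ge2$. Let

$$M=\lceil 16n/k\rceil,\qquad n'=p+\lceil k/2\rceil,\qquad [j]=\{1,\dots,j\}.$$

We write $Y$ and $\epsilon$ for the vectors of responses and errors, and $e_i$ for the unit vectors. The product $u\cdot v=\sum u_jv_j$ is bilinear, also for complex vectors. The Euclidean, operator and Hilbert–Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{HS}$. Functions of one variable act on vectors coordinatewise.

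For a finite index set $A$, let $P^A$ be the orthogonal projection onto

$$V_A=\Big\{v:\ v_j=0\text{ for }j\notin A,\ \ \sum_jv_jX_j=0\Big\},$$

and put $V=V_{[n]}$ and $P=P^{[n]}$. Then $\operatorname{tr}P^A\ge|A|-p$, and $v\cdot Y=v\cdot\epsilon$ for $v\in V$. If $P^A_{ii}>0$, put $v^{A,i}=P^Ae_i/P^A_{ii}$. Then $v^{A,i}\cdot Y$ is the leave-one-out least squares residual of observation $i$ in the subsample $A$. We have

$$v_i^{A,i}=1,\qquad |v^{A,i}|^2=1/P^A_{ii},\qquad v_j^2\le P^A_{jj}|v|^2\quad(v\in V_A).\tag{1}$$

The estimates depend on an integer $K\ge2$. Put $\alpha=1/K$, and let $\mathcal G_K$ be the set of laws $g$ on $\mathbb R$ with mean zero and $\int|x|^{2+\alpha}g(dx)\le K$. Their variances are at most $K$, so their characteristic functions satisfy $|\varphi_g(t)-1|\le1/4$ for $|t|\le1/K$. On this interval let $\psi_g=\log\varphi_g$. For a vector $z$ put $\Phi_g(z)=\prod_j\varphi_g(z_j)$. We measure the fit of $g$ by two criteria.

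*Low frequencies.* Let $q^i=P^{[n']}e_i$ for $i\le n'$, so that the $q^i\cdot Y$ are the residuals of the first $n'$ observations. For integers $r\ne0$ let $H_r(x)=(e^{\mathrm irx}-1)/(2r^2)$. Define

$$\Lambda_{g,t}(H)=\frac1n\sum_{i=1}^{n'}\big(PH(q^i)\big)\cdot\big(\mathrm iY-\psi_g'(tq^i)\big)\,e^{\mathrm it\,q^i\cdot Y},$$

$$R_1(g)=\sum_{r\ne0}\frac1{r^2}\int_0^{1/K}|\Lambda_{g,t}(H_r)|\,dt.$$

*High frequencies.* Put $\eta=1/(2K^2)$, $L=2/\eta$ and $h=\lfloor k/(8L)\rfloor$. For $1\le b\le n-Lh$ form the subsamples

$$A_l=[b]\cup\{b+(l-1)h+1,\dots,b+lh\}\qquad(l=1,\dots,L).$$

Let $I_b$ be the set of $i\le b$ such that $P^{A_l}_{ii}\ge1/(2M)$ for all $l$, and such that

$$v^i=\frac1L\sum_{l=1}^Lv^{A_l,i}\qquad\text{satisfies}\qquad\max_{j\ne i}|v^i_j|\le2\eta.$$

Thus the averaged residual $v^i\cdot Y$ contains $\epsilon_i$ with weight one and every other error with a small weight. Take the smallest $b$ maximizing $|I_b|$ and put $I=I_b$. This choice uses only the design. Define

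$$R_2(g)=\sup_{|t|\le K}\bigg|\frac1{|I|}\sum_{i\in I}\frac{e^{\mathrm it\,v^i\cdot Y}}{\Phi_g(t(v^i-e_i))}-\varphi_g(t)\bigg|,$$

with $R_2=0$ if $I$ is empty.

Let $\hat g$ minimize $R_1+R_2$ over $\mathcal G_K$ up to $1/n$. The estimate $f_{n,K}$ is the density of $\hat g*N(0,1/K)$. Both criteria are weakly continuous on $\mathcal G_K$, so $\hat g$ can be chosen measurably from a countable dense subset.

For light tails we use a variant. A *weight* is a continuous nondecreasing function $w:[0,\infty)\to[0,\infty)$ such that $w(0)=0$, the function $s\mapsto w(e^s)$ is convex on $[0,\infty)$, and $\liminf_{x\to\infty}w(x)/\log x>2$. Let $\tilde g$ minimize $R_1$, up to $1/n$, over

$$\mathcal G_{K,w}=\Big\{g\in\mathcal G_K:\int e^{w(|x|)}g(dx)\le K\Big\}.$$

The estimate $\tilde f_{n,K}$ is the density of $\tilde g*N(0,1/K)$.

## 3 Main results

We call a sequence of estimates $f_n$ *consistent for $f$* if

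$$\sup_{\mathbf P_X,\ \beta}\ \mathbf E\int_{\mathbb R}|f_n(x)-f(x)|\,dx\to0\qquad(n\to\infty),$$

where the supremum is over all laws on $\mathbb R^{p_n}$ and all $\beta\in\mathbb R^{p_n}$.

**Theorem 1.** *Assume that*

$$\frac{(n-p_n)\log n}{n}\to\infty.\tag{2}$$

*Then there is a sequence $K_n\to\infty$, depending only on $(p_n)$, such that $f_{n,K_n}$ is consistent for every density $f$ with mean zero and $\int|x|^af(x)\,dx<\infty$ for some $a>2$.*

For a weight $w$, let $\mathcal F_w$ be the class of densities with mean zero and $\int e^{w(|x|)}f(x)\,dx<\infty$. Put

$$\mathcal J(w)=\int_1^\infty\frac{w(x)}{x^2}\,dx.$$

**Theorem 2.** *Let $w$ be a weight with $\mathcal J(w)=\infty$, and assume that*

$$\text{for every }c>0,\qquad n-p_n\ge n^{1-c}\quad\text{for all large }n.\tag{3}$$

*Then there is a sequence $K_n\to\infty$, depending only on $(p_n)$ and $w$, such that $\tilde f_{n,K_n}$ is consistent for every $f\in\mathcal F_w$.*

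Both conditions are necessary, even when the design law is known.

**Theorem 3.** *Let $w$ be a weight. Assume that either $\mathcal J(w)<\infty$ and (2) fails, or $\mathcal J(w)=\infty$ and (3) fails. Let the design be standard normal. Then there are $f_+,f_-\in\mathcal F_w$ such that every sequence of estimates satisfies*

$$\max_{f\in\{f_+,f_-\}}\ \limsup_{n\to\infty}\ \sup_\beta\ \mathbf E\int_{\mathbb R}|f_n(x)-f(x)|\,dx\ge\frac12.$$

**Corollary.** *Let $w$ be a weight. If $\mathcal J(w)<\infty$, an estimate consistent for all $f\in\mathcal F_w$ exists if and only if (2) holds. If $\mathcal J(w)=\infty$, such an estimate exists if and only if (3) holds.*

**Remark 1.** Condition (2) is the exact condition for the class in Theorem 1, for every moment class $\mathbf E|\epsilon_1|^a<\infty$ with $a>2$, and for every class $\mathbf E\exp(|\epsilon_1|^\gamma)<\infty$ with $0<\gamma<1$. For $\gamma\ge1$ the exact condition is (3).

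**Remark 2.** The randomness of the design is essential in Theorem 1. If $\mathcal J(w)<\infty$ and $\limsup p_n/n>0$, there are fixed designs for which no estimate is consistent on $\mathcal F_w$ uniformly in $\beta$. This is shown at the end of Section 4.3.

**Remark 3.** The theorems concern existence. No rate of convergence or computational efficiency is claimed, and $K_n$ comes from a diagonal argument. Errors having no moment of order greater than two are not covered.

## 4 Proofs

### 4.1 Proof of Theorem 1

Until the last paragraph of the proof, $K$ is fixed, $f\in\mathcal G_K$, and $n$ is large. Positive constants $c,C$ depend only on $K$ and may change from line to line. All bounds and limits are uniform in $f\in\mathcal G_K$, $\mathbf P_X$ and $\beta$.

Condition (2) says that $M=o(\log n)$, so $e^{CM}=n^{o(1)}$. Lemmas 1–4 need only $M=n^{o(1)}$, which is condition (3). For $g\in\mathcal G_K$ we have $\psi_g(0)=\psi_g'(0)=0$, and on $[-1/K,1/K]$ the function $\psi_g''$ is bounded by $C$ and is $\alpha$-Hölder with constant $C$.

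In the *first step of the proof* we bound the fluctuations caused by the errors and by the design.

**Lemma 1.** *Let $Z$ be a deterministic real matrix with at most $n$ columns $z^i\in\mathbb R^n$. Suppose that $|z^i|\le a$ and $\|Z\|\le\lambda$, where $\lambda\ge1$. For complex numbers with $|c_i|\le1$,*

$$\mathbf E\bigg|\frac1n\sum_ic_i\big(e^{\mathrm iz^i\cdot\epsilon}-\Phi_f(z^i)\big)\bigg|\le Ce^{Ka^2}\lambda^2n^{-\alpha/4}.$$

*Proof.* Write $\varphi=\varphi_f$ and $\sigma^2=\mathbf E\epsilon_1^2$. For real $x,y$,

$$\varphi(x-y)-\varphi(x)\varphi(-y)=\mathbf E\{(e^{\mathrm ix\epsilon_1}-1)(e^{-\mathrm iy\epsilon_1}-1)\}-(\varphi(x)-1)(\varphi(-y)-1).$$

Since $|e^{\mathrm iu}-1|\le|u|$ and $|e^{\mathrm iu}-1-\mathrm iu|\le2|u|^{1+\alpha}$, this differs from $\sigma^2xy$ by at most $C|xy|(|x|^\alpha+|y|^\alpha)$. Also $|\varphi(x)\varphi(-y)-1|\le C(|x|^\alpha+|y|^\alpha)$ and $|e^u-1-u|\le|u|^{1+\alpha/2}e^{|u|}$. Therefore

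$$\big|\varphi(x-y)-\varphi(x)\varphi(-y)e^{\sigma^2xy}\big|\le Ce^{\sigma^2|xy|}|xy|(|x|^\alpha+|y|^\alpha).$$

Both terms on the left have modulus at most $e^{\sigma^2|xy|}$. Telescoping the products over the coordinates gives, for two columns $z,z'$,

$$|\Phi_f(z-z')-\Phi_f(z)\Phi_f(-z')|\le Ce^{Ka^2}\Big(|z\cdot z'|+\sum_j|z_jz_j'|(|z_j|^\alpha+|z'_j|^\alpha)\Big).$$

The left side is the modulus of the covariance of $e^{\mathrm iz\cdot\epsilon}$ and $e^{\mathrm iz'\cdot\epsilon}$. Now $\sum_{i,i'}|z^i\cdot z^{i'}|\le n\|Z^TZ\|_{HS}\le n^{3/2}\lambda^2$. Each row of $Z$ has norm at most $\lambda$, so Hölder's inequality gives

$$\sum_j\Big(\sum_i|z^i_j|^{1+\alpha}\Big)\Big(\sum_{i'}|z_j^{i'}|\Big)\le n^{2-\alpha/2}\lambda^{2+\alpha}.$$

The variance of the average is thus at most $Ce^{Ka^2}\lambda^3n^{-\alpha/2}$. □

**Lemma 2.** *(a) Changing $d$ design points changes any $P^A$ by at most $\sqrt{2d}$ in Hilbert–Schmidt norm.*

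*(b) Let $F$ be a real Borel function of the design. Suppose that, for every $d$, changing $d$ points changes $F$ by at most $\lambda\sqrt{d/n}$. Then $\mathbf E|F-\mathbf EF|\le4\lambda n^{-1/4}$.*

*Proof.* (a) The vectors of $V_A$ that vanish at the changed indices form a common subspace of the old and new spaces, of codimension at most $d$ in each. Hence the change of $P^A$ is a difference of two orthogonal projections of rank at most $d$.

(b) Let $\mu$ be a median of $F$, and let $d_*$ be the Hamming distance of the design from $\{F\le\mu\}$. The inequality of McDiarmid (1989) gives $1/2\le\mathbf P\{d_*=0\}\le\exp(-2(\mathbf Ed_*)^2/n)$, so $\mathbf Ed_*\le\sqrt n$. Thus $\mathbf E(F-\mu)_+\le\lambda\mathbf E\sqrt{d_*/n}\le\lambda n^{-1/4}$. The negative part is treated in the same way, and $\mathbf E|F-\mathbf EF|\le2\mathbf E|F-\mu|$. □

In the *second step of the proof* we show that $P$ cannot annihilate nonlinear transforms of $q^1$. This is what makes $R_1$ informative for every design law.

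**Lemma 3.** *There is a measure $\nu$ on $[1/M,1]$, of mass at least $1/(2M)$ and depending only on $n$ and $\mathbf P_X$, such that every bounded Borel function $G:[-1,1]\to\mathbb C$ with $G(0)=0$ satisfies*

$$\mathbf E|PG(q^1)|^2\ge\frac1{4M^3}\int|G|^2d\nu.$$

*Proof.* Extend the design to $N=3Mn$ i.i.d. points, and extend $y=G(q^1)$ by zeros. Then $y_l=0$ for $l>n'$. Let

$$\Gamma=\Big\{\sum_{l=2}^{n'}a_lX_l:\ 1+|a|^2\le M\Big\}.$$

By (1), $X_1\in\Gamma$ if and only if $P^{[n']}_{11}\ge1/M$. By exchangeability $\mathbf EP_{11}^{[n']}\ge(n'-p)/n'\ge2/M$, and hence $\mathbf P\{X_1\in\Gamma\}\ge1/M$.

For $n'\le j\le N$ put $S_j=[n']\cup\{n'<l\le j:X_l\in\Gamma\}$ and

$$F_j=|P^{S_j}y|^2=\min_{\theta\in\mathbb C^p}\sum_{l\in S_j}|y_l-X_l\cdot\theta|^2.$$

The $F_j$ increase with $j$, and $F_n\le|Py|^2$. Let $\theta_j$ be the shortest minimizer, and for $j<N$ put

$$d_j=\mathbf E\big\{|X_{j+1}\cdot\theta_j|^2\,\mathbf 1_{\{X_{j+1}\in\Gamma\}}\big\}.$$

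Suppose that $X_{j+1}\in\Gamma$. Let $a$ be the shortest vector supported on $S_j$ with $\sum a_lX_l=X_{j+1}$. Then $1+|a|^2\le M$, and $V_{S_{j+1}}$ is the orthogonal sum of $V_{S_j}$ and the line through $e_{j+1}-a$. Moreover $a\cdot y=X_{j+1}\cdot\theta_j$, because $a\perp V_{S_j}$. Therefore $F_{j+1}-F_j\ge|X_{j+1}\cdot\theta_j|^2/M$, and

$$\mathbf EF_{j+1}-\mathbf EF_j\ge d_j/M.$$

Since $n-n'\ge n/M$, some $j$ with $n'\le j<n$ has $d_j\le M^2\mathbf EF_n/n$. Using $\theta_j$ as a competitor in the definition of $F_N$ gives

$$\mathbf EF_N\le\mathbf EF_j+Nd_j\le4M^3\,\mathbf E|Py|^2.$$

To bound $F_N$ from below, let $S=\{l\in\{1,n'+1,\dots,N\}:X_l\in\Gamma\}$. The vector $u=P^Se_1$ lies in $V_{S_N}$, and it satisfies $|u|^2=P^S_{11}$ and $u\cdot y=y_1P^S_{11}$. Hence

$$F_N\ge P^S_{11}\,|G(P^{[n']}_{11})|^2.$$

Define $\nu(B)=\mathbf E\{P^S_{11}\mathbf 1_B(P_{11}^{[n']})\}$. This measure is carried by $[1/M,1]$, because $P^S_{11}=0$ unless $X_1\in\Gamma$. Given $X_2,\dots,X_{n'}$, the other $N-n'+1\ge2Mp$ points are i.i.d. So the mass of $\nu$ is

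$$\frac{\mathbf E\operatorname{tr}P^S}{N-n'+1}\ge\frac{\mathbf E|S|-p}{N-n'+1}\ge\frac1M-\frac1{2M}.\qquad\square$$

In the *third step of the proof* we recover $\psi_f$ near zero with polynomial accuracy.

**Lemma 4.** *We have $\mathbf ER_1(f)\le Cn^{-\alpha/8}$. With probability tending to one, every $g\in\mathcal G_K$ with $R_1(g)\le n^{-\alpha/10}$ satisfies*

$$|\psi_f(u)-\psi_g(u)|\le n^{-c}u^2\qquad\text{for }|u|\le\tau:=\frac1{KM}.\tag{4}$$

*Proof.* The matrix with columns $H_r(q^i)$ has operator norm at most one. Indeed, $|H_r(x)-\mathrm ix/(2r)|\le x^2/4$, and the entrywise square of a projection is symmetric with row sums at most one.

Condition on the design. The identity

$$\mathbf E\{\mathrm i\epsilon_je^{\mathrm itq^i\cdot\epsilon}\}=\psi_f'(tq^i_j)\Phi_f(tq^i)$$

shows that $\Lambda_{f,t}(H_r)$ has mean zero. (Identities of this kind are familiar from work on the lemma of Kotlarski (1967).) Let the $u^i$ be the real parts, or the imaginary parts, of the vectors $PH_r(q^i)$. They lie in $V$ and form a matrix of norm at most one. The coefficients $u^i\cdot\psi_f'(tq^i)$ are bounded, so Lemma 1 applies directly to the part of $\Lambda_{f,t}(H_r)$ containing them. In the other part replace $\mathrm iu^i\cdot\epsilon$ by $(e^{\mathrm isu^i\cdot\epsilon}-1)/s$, where $0<s\le1$. This costs at most $Cs$ in expectation. Lemma 1, applied to the columns $tq^i+su^i$ and $tq^i$, now gives

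$$\mathbf E|\Lambda_{f,t}(H_r)|\le C(s+n^{-\alpha/4}/s).$$

The choice $s=n^{-\alpha/8}$ proves the first assertion.

For Lipschitz functions $G,H$ on $[-1,1]$ that vanish at zero, define the bilinear forms

$$B_t(G,H)=\frac1n\sum_{i=1}^{n'}\big(G(q^i)\cdot PH(q^i)\big)e^{\mathrm itq^i\cdot\epsilon},\qquad B_t^*(G,H)=\mathbf EB_t(G,H).$$

Both are bounded by $\operatorname{Lip}(G)\operatorname{Lip}(H)$, and $B_t^*$ is a deterministic form.

By Lemma 1, the expected distance of $B_t(H_r,H_{r'})$ from its conditional mean given the design is at most $Cn^{-\alpha/4}$. This conditional mean is obtained by replacing the exponential by $\Phi_f(tq^i)$, and $\Phi_f$ is $\sqrt K$-Lipschitz. If $P^{[n']}$ and $P$ change by matrices $E_1$ and $E_2$, the operator norm bound above shows that the conditional mean changes by at most $Cn^{-1/2}(\|E_1\|_{HS}+\|E_2\|_{HS})$. Lemma 2 therefore yields

$$\mathbf E|(B_t-B_t^*)(H_r,H_{r'})|\le Cn^{-\alpha/4}.$$

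Put $N=\lceil n^{\alpha/50}\rceil$. By Markov's inequality, with probability tending to one,

$$R_1(f)\le n^{-\alpha/10},\qquad\sum_{0<|r|,|r'|\le N}\int_0^{1/K}|(B_t-B_t^*)(H_r,H_{r'})|\,dt\le n^{-\alpha/10}.\tag{5}$$

Assume (5), and let $g$ be as in the lemma. Put $D=\psi_f-\psi_g$ and $G_t(x)=D'(tx)$. Then

$$B_t(G_t,H)=\Lambda_{g,t}(H)-\Lambda_{f,t}(H).\tag{6}$$

Extend $G_t$ from $[-1,1]$ to a $2\pi$-periodic function whose derivative has $\alpha$-Hölder norm at most $C$. The $N$th Fejér mean approximates this derivative uniformly within $CN^{-\alpha}$. Subtracting from the Fejér mean of $G_t$ its value at zero, we obtain

$$U_t=\sum_{0<|r|\le N}c_r(t)H_r,\qquad|c_r(t)|\le CN^2,\qquad\operatorname{Lip}(G_t-U_t)\le CN^{-\alpha}.$$

Consequently

$$|B_t^*(G_t,\overline{G_t})|\le|B_t(G_t,\overline{U_t})|+|(B_t-B_t^*)(U_t,\overline{U_t})|+CN^{-\alpha}.$$

Since $\overline{H_r}=H_{-r}$, (5) and (6) imply

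$$\int_0^{1/K}|B_t^*(G_t,\overline{G_t})|\,dt\le C(N^4n^{-\alpha/10}+N^{-\alpha})\le Cn^{-\alpha^2/50}.$$

On the other hand, $\operatorname{Re}\Phi_f(tq^i)\ge1-Kt^2/2\ge1/2$ and $n'/n\ge1/M$. By exchangeability and Lemma 3, for every $G$,

$$\operatorname{Re}B_t^*(G,\overline G)\ge\frac1{8M^4}\int|G|^2d\nu.$$

For $x\in[1/M,1]$ we have $\int_0^{1/K}|D'(tx)|^2dt\ge\int_0^\tau|D'|^2$. It follows that

$$\int_0^\tau|D'(u)|^2du\le CM^5n^{-\alpha^2/50}.$$

Let $a=\max_{[0,\tau]}|D''|$. By Hölder continuity there is a complex $\zeta$ with $|\zeta|=1$ such that $\operatorname{Re}(\zeta D'')\ge a/2$ on a subinterval of length $\ell=\min(\tau,ca^{1/\alpha})$. The last integral is then at least $a^2\ell^3/48$. As $M=n^{o(1)}$, this forces $a\le n^{-c}$. Now (4) follows from $D(0)=D'(0)=0$ and $D(-u)=\overline{D(u)}$. □

In the *fourth step of the proof* we show that $I$ is large. The linear dependence of the exponent on $M$ is needed to reach the exact condition (2).

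**Lemma 5.** *With probability tending to one, $|I|\ge ne^{-CM}$.*

*Proof.* Call $i$ *$\theta$-good in $A$* if $P^A_{ii}\ge1/\theta$. Call a coordinate $j\ne i$ of $v^{A,i}$ *large* if $|v_j^{A,i}|>\eta$. Since $\sum_i(P^A_{ij})^2\le1$, for all $j$ and $x>0$,

$$\#\{i:\ i\text{ is }M\text{-good in }A,\ |v_j^{A,i}|>x\}\le M^2/x^2.\tag{7}$$

*(i) Few large coordinates.* Put $s=M/(\eta^2\log M)$. We claim that for some deterministic $n_*$ with $p+k/4\le n_*\le p+k/2$, the event

$$1\text{ is }M\text{-good in }[n_*],\quad\max_j|v_j^{[n_*],1}|\le2,\quad v^{[n_*],1}\text{ has at most }s\text{ large coordinates}\tag{8}$$

has probability at least $e^{-CM}$.

Let $\gamma=1+\eta^2/4$, $J=\lceil\log\log M/\log\gamma\rceil$ and $h_0=\lfloor k/(8J)\rfloor$. For $0\le r\le J$ put

$$n_r=p+\lceil k/4\rceil+rh_0,\qquad M_r=M\gamma^{-r},\qquad\pi_r=\mathbf P\{1\text{ is }M_r\text{-good in }[n_r]\}.$$

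The trace bound gives $\pi_0\ge1/M$. Say that stage $r<J$ *succeeds* if, with probability at least $\pi_r/2$, the index $1$ is $M_r$-good in $[n_r]$ and $v^{[n_r],1}$ has no large coordinate. We show that if stage $r$ does not succeed, then

$$\pi_{r+1}\ge\pi_r^2M^{-C}.\tag{9}$$

Let $A=[n_r]$, $A_0=[n_r-h_0]$ and $A'=A_0\cup\{n_r+1,\dots,n_{r+1}\}$. Let $E$ be the event that $1$ is $M_r$-good in $A$ and $v=v^{A,1}$ has a large coordinate $j\notin A_0$. By exchangeability, $\mathbf P(E)\ge\pi_rh_0/(2n)$. Define $E'$ and $v'$ in the same way with $A'$. Given the points indexed by $A_0$, the two events are independent and equally likely. Thus $\mathbf P(E\cap E')\ge\mathbf P(E)^2$.

On $E\cap E'$ the vectors $v^\pm=(v\pm v')/2$ lie in $V_{[n_{r+1}]}$. Since $v_j'=0$, they satisfy

$$v_1^+=1,\qquad|v_j^-|>\eta/2,\qquad|v^+|^2+|v^-|^2\le M_r=(1+\eta^2/4)M_{r+1}.$$

By (1), at least one of the indices $1$ and $j$ is $M_{r+1}$-good in $[n_{r+1}]$. The same argument applies with any $i\in A_0$ in place of $1$. By (7), each resulting good index arises from at most $1+M^2/\eta^2$ values of $i$. Taking expectations,

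$$(n_r-h_0)\Big(\frac{\pi_rh_0}{2n}\Big)^2\le\Big(1+\frac{M^2}{\eta^2}\Big)n_{r+1}\pi_{r+1}.$$

Since $n_r-h_0\ge n_{r+1}/3$ and $h_0/n\ge1/(JM)$, this proves (9).

As long as no earlier stage has succeeded, (9) gives

$$\log(1/\pi_r)\le C2^J\log M\le C(\log M)^C\le CM.$$

If some stage succeeds, the first such stage proves the claim. Otherwise take $n_*=n_J$, and note that $M_J\le M/\log M$.

Starting from an $M_J$-good index $i$, move to an index $j$ with $|v_j^{[n_*],i}|>2$, and repeat while possible. By (1), each move multiplies the diagonal entry of $P^{[n_*]}$ by more than four. The process therefore stops within $\log M$ moves, at an $M_J$-good index whose vector has all coordinates bounded by two. That vector has at most $M_J/\eta^2\le s$ large coordinates. By (7), at most $(1+M^2)^{\log M}\le e^{CM}$ starting indices lead to the same final index. By exchangeability, (8) has probability at least $\pi_Je^{-CM}$, which proves the claim.

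*(ii) Averaging.* Take $b=n_*-h\ge k/8$, so that $A_1=[n_*]$. Conditionally on (8) and on their number, the large coordinates form a uniformly distributed subset of $\{2,\dots,n_*\}$. They all lie outside $[b]$ with conditional probability at least

$$((h-s)/n)^s\ge(CM)^{-s}\ge e^{-CM}.$$

Let $E_l$ be the event that (8) holds with $A_l$ in place of $[n_*]$ and that no large coordinate lies in $[b]$. Given $X_1,\dots,X_b$, the events $E_1,\dots,E_L$ are independent and equally likely. By Jensen's inequality they all occur with probability at least $e^{-CM}$. In that case

$$P^{A_l}_{11}\ge1/M\ \text{ for all }l,\qquad\max_{j\ne1}|v_j^1|\le\eta,\tag{10}$$

because an index outside $[b]$ belongs to at most one $A_l$, and $2/L=\eta$.

*(iii) Concentration.* Let $\mathcal S_i$ be the set of $L$-tuples $(z^1,\dots,z^L)$ of vectors in the unit ball of $\mathbb R^n$ with

$$\min_lz_i^l\ge1/M,\qquad\max_{j\ne i}\Big|\frac1L\sum_lz_j^l/z_i^l\Big|\le\eta.$$

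Let $\delta_i$ be the distance of $(P^{A_l}e_i)_{l\le L}$ from $\mathcal S_i$ in the norm $\max_l|z^l|$. Put

$$\rho=\frac\eta{4M^2},\qquad F=\frac1n\sum_{i\le b}(1-\delta_i/\rho)_+.$$

Perturbing a tuple in $\mathcal S_i$ by less than $\rho$ leaves $z^l_i\ge1/(2M)$ and changes each ratio $z^l_j/z^l_i$ by at most $2M\rho+2M^2\rho\le\eta$. So $\delta_i<\rho$ implies $i\in I_b$, and hence $|I|\ge nF$.

By (10) and exchangeability, $\mathbf EF\ge e^{-CM}$. By Lemma 2(a), changing $d$ design points changes $F$ by at most $(L/\rho)\sqrt{2d/n}$. Lemma 2(b) gives $\mathbf E|F-\mathbf EF|\le CM^2n^{-1/4}=o(\mathbf EF)$, and the lemma follows. □

In the *fifth step of the proof* we pass from (4) to all frequencies $|t|\le K$. Condition on a design with $|I|\ge ne^{-CM}$. For $i\in I$ we have $|v^i|^2\le2M$. The matrix with columns $v^i$ has norm at most $2M$, since it is an average of projections multiplied by diagonal matrices of norm at most $2M$. Also, for $g\in\mathcal G_K$ and $|t|\le K$,

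$$\Big|\sum_{j\ne i}\psi_g(tv_j^i)\Big|\le CMt^2.\tag{11}$$

The expression inside the modulus in $R_2(f)$ has mean zero. By Lemma 1 and (11), its expected modulus is at most $e^{CM}n^{-\alpha/4}$ for each $t$. Its derivative in $t$ is bounded by $e^{CM}(1+|I|^{-1}\sum_{i\in I}|v^i\cdot\epsilon|)$, which has expectation at most $e^{CM}$. Using a grid of mesh $n^{-\alpha/8}$, we see that $R_2(f)$ has conditional expectation at most $e^{CM}n^{-\alpha/8}$.

Together with Lemmas 4 and 5, this shows that with probability tending to one, $R_1+R_2\le n^{-\alpha/10}$ at both $f$ and $\hat g$, and (4) holds for $\hat g$. On this event put

$$\Delta(s)=\sup_{0<|u|\le s}\frac{|\psi_f(u)-\psi_{\hat g}(u)|}{u^2}.$$

Subtracting the expressions in $R_2(f)$ and $R_2(\hat g)$ and using (11), we get

$$|\varphi_f(t)-\varphi_{\hat g}(t)|\le2n^{-\alpha/10}+2Mt^2e^{CMt^2}\Delta(|t|/K^2)\qquad(0<|t|\le K).\tag{12}$$

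The logarithm is 2-Lipschitz on the disc $|z-1|\le1/2$. Hence, for $2s\le1/K$,

$$\Delta(2s)\le4n^{-\alpha/10}s^{-2}+4Me^{CMs^2}\Delta(s).$$

Apply this $J=\lceil\log_2M\rceil$ times, starting at $s=2^{-J}/K\in[\tau/2,\tau]$, where $\Delta(s)\le n^{-c}$ by (4). The successive values of $s^2$ have a bounded sum, so

$$\Delta(1/K)\le(4M)^Je^{CM}\big(n^{-c}+CJM^2n^{-\alpha/10}\big).$$

Here $(4M)^Je^{CM}=n^{o(1)}$. One more application of (12) shows that

$$\sup_{f\in\mathcal G_K,\ \mathbf P_X,\ \beta}\mathbf P\Big\{\sup_{|t|\le K}|\varphi_f(t)-\varphi_{\hat g}(t)|>K^{-2}\Big\}\to0.\tag{13}$$

Finally, choose $K_n\to\infty$ so slowly that (13) remains true with $K=K_n$. A density $f$ as in Theorem 1 belongs to $\mathcal G_K$ for all large $K$. Put $f^K=f*N(0,1/K)$. Outside the event in (13), Fourier inversion gives

$$\sup_x|f_{n,K}(x)-f^K(x)|\le\delta_K:=\frac1K+\int_{|t|>K}e^{-t^2/(2K)}dt.$$

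By Scheffé's lemma,

$$\int|f_{n,K}-f|\le2\int\min(f^K,\delta_K)+\int|f^K-f|\le2\int\min(f,\delta_K)+3\int|f^K-f|.$$

The right side tends to zero as $K\to\infty$. Since the $L_1$ error never exceeds two, Theorem 1 follows. □

### 4.2 Proof of Theorem 2

We first recall the classical link between $\mathcal J(w)$ and the moment problem (see Koosis (1988)). Let $w'$ be the right derivative. The function $xw'(x)$ is nondecreasing on $[1,\infty)$. For $j\ge1$ put

$$x_j=\inf\{x\ge1:xw'(x)\ge2j\}\in[1,\infty],\qquad N(x)=\#\{j:x_j\le x\}.$$

Then

$$2N(x)\le xw'(x)\le2N(x)+2\qquad(x\ge1).\tag{14}$$

We have $\mathcal J(w)=w(1)+\int_1^\infty w'(x)x^{-1}dx$ and $\int_1^\infty N(x)x^{-2}dx=\sum_j1/x_j$. Hence $\mathcal J(w)=\infty$ if and only if $\sum_j1/x_j=\infty$.

In that case all $x_j$ are finite. The function $x^{2j}e^{-w(x)}$ is nonincreasing beyond $x_j$, so it is bounded by $x_j^{2j}$. The moments of every $g\in\mathcal G_{K,w}$ therefore satisfy $\mu_{2j}\le Kx_j^{2j}$, and so $\sum_j\mu_{2j}^{-1/(2j)}=\infty$. By Carleman's theorem, such a law is determined by its moments.

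Fix $K$ and let $f\in\mathcal G_{K,w}$. Under (3), Lemma 4 applies, and $R_1(\tilde g)\le R_1(f)+1/n$. Thus, with probability tending to one,

$$|\varphi_f(u)-\varphi_{\tilde g}(u)|\le Cn^{-c}\qquad(|u|\le\tau),\qquad\text{where }\tau=n^{-o(1)}.$$

Consider any sequences $g_n,g_n'\in\mathcal G_{K,w}$ whose characteristic functions are this close. For fixed $r$, approximate the $r$th derivative at zero by a forward difference with step $s=n^{-c/(r+1)}$. For large $n$ we have $rs\le\tau$, and the derivatives of order $r+1$ are uniformly bounded. The $r$th moments of $g_n$ and $g'_n$ therefore differ by $O(n^{-c}s^{-r}+s)=o(1)$.

The class $\mathcal G_{K,w}$ is weakly compact, and all moments are weakly continuous on it. So along any subsequence on which $g_n$ and $g_n'$ both converge, the limits have the same moments and coincide. It follows that $\sup_{|t|\le K}|\varphi_{g_n}(t)-\varphi_{g_n'}(t)|\to0$.

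This proves (13) with $\tilde g$ and $\mathcal G_{K,w}$ in place of $\hat g$ and $\mathcal G_K$. Every $f\in\mathcal F_w$ lies in $\mathcal G_{K,w}$ for all large $K$, so the last paragraph of Section 4.1 completes the proof. □

### 4.3 Proof of Theorem 3

We work along a subsequence on which $k\le\kappa_n$. If $\mathcal J(w)<\infty$, we take $\kappa_n=c_0n/\log n$ for a suitable $c_0>0$ and put $r=1$. If $\mathcal J(w)=\infty$, we take $\kappa_n=n^{1-c_0}$ for a suitable $c_0\in(0,1)$ and fix an integer $r>2/c_0$. The two densities will be

$$f_\pm=\tfrac45g_\pm+\tfrac15\rho,$$

where $g_\pm,\rho\in\mathcal F_w$ and $\int|g_+-g_-|\ge5/4$. Then $\int|f_+-f_-|\ge1$.

In the *first step of the proof* we reduce the problem to the residual vector. Let $\mathbf X$ be the design matrix, and give $\beta$ the prior $N(0,a^2I_p)$. Given $\mathbf X$, the vector $\mathbf X\beta$ is nondegenerate normal on $V^\perp$. Shifting it by a fixed vector $(I-P)\epsilon$ changes its law by an amount that tends to zero in total variation as $a\to\infty$. By dominated convergence, for $a=a_n$ large enough, the law of $(\mathbf X,Y)$ is within $1/n$ of that of $(\mathbf X,P\epsilon+\mathbf X\beta)$ under both $f_+$ and $f_-$.

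It therefore suffices to show that the two laws of $(\mathbf X,P\epsilon)$ have total variation distance $o(1)$. Indeed, the triangle inequality then shows that the two Bayes risks add up to at least $(1-o(1))\int|f_+-f_-|$. If $k\le0$, then $P=0$ almost surely and there is nothing to prove. So let $k\ge1$.

In the *second step of the proof* we describe the design. Let $S$ be the set of indices whose error is drawn from $\rho$. With probability tending to one, $S$ can be split, without reference to the design, into sets $S_1,\dots,S_r$ of size at least $n/(6r)$.

The space $V$ has the law of the column span of an $n\times k$ standard normal matrix. Thus $P_{ii}$ has the law of $\chi^2_k/(\chi^2_k+\chi^2_{n-k})$. Moreover, for $N\ge k$ the singular values of an $N\times k$ standard normal matrix are within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)). We have $\kappa_n=o(n)$ and $\kappa_n/\log n\to\infty$. These facts and the Chernoff bounds for $\chi^2$ variables show that, with probability tending to one,

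$$\max_iP_{ii}\le\frac{4\kappa_n}n,\qquad\sum_{j\in S_l}v_j^2\ge\frac{|v|^2}{10r}\quad(v\in V,\ l\le r).\tag{15}$$

Condition on $S$ and on a design satisfying (15). Change the laws of the errors $\epsilon_i$, $i\notin S$, from $g_+$ to $g_-$ one at a time. It remains to show that each change moves the law of $P\epsilon=\sum_j\epsilon_jPe_j$ by $o(1/n)$ in total variation.

In the *third step of the proof* we treat $\mathcal J(w)<\infty$. We use the product construction of Ingham (1934) and a high-frequency perturbation, as in lower bounds for deconvolution (Carroll and Hall (1988)). With $x_j$ as in Section 4.2 and $\operatorname{sinc}x=\sin(x)/x$, let $f_0$ be the density proportional to

$$\operatorname{sinc}^6(x)\prod_j\operatorname{sinc}^2(x/x_j).$$

Since $\sum1/x_j<\infty$, the product is positive near zero. The characteristic function $\varphi_0$ of $f_0$ vanishes outside $[-T_0,T_0]$, where $T_0=6+2\sum1/x_j$. By (14), for $x\ge1$,

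$$\prod_j\operatorname{sinc}^2(x/x_j)\le\exp\Big(-2\int_1^x\frac{N(u)}u\,du\Big)\le x^2e^{w(1)-w(x)}.$$

So $f_0\in\mathcal F_w$. For $T>2T_0$ the functions

$$g_\pm(x)=f_0(x)(1\pm\cos Tx)\tag{16}$$

are symmetric densities in $\mathcal F_w$, and $\int|g_+-g_-|\to4/\pi>5/4$ as $T\to\infty$. Fix $T$ so large that $\int|g_+-g_-|\ge5/4$ and $(T-T_0)^2\ge160c_0$. Let $\rho$ be the standard normal density. It belongs to $\mathcal F_w$, because $\mathcal J(w)<\infty$ implies $w(x)=o(x)$.

By (15), the normal vector $\sum_{j\in S}\epsilon_jPe_j$ has covariance at least $P/10$. It therefore has an independent summand $\xi Pe_i$, where $\xi\sim N(0,s^2)$ and $s^2=\log n/(40c_0)$. So the change at index $i$ costs at most $\int|d|$, where $d=(g_+-g_-)*N(0,s^2)$. The Fourier transform

$$\hat d(t)=(\varphi_0(t-T)+\varphi_0(t+T))e^{-s^2t^2/2}$$

is supported on $T-T_0\le|t|\le T+T_0$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

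$$\int|d|=O\big(\|\hat d\|_{L_2}+\|\hat d{\,}'\|_{L_2}\big)=O\big(s^2e^{-s^2(T-T_0)^2/2}\big)=O(n^{-2}\log n).$$

In the *fourth step of the proof* we treat $\mathcal J(w)=\infty$ by the standard device of matching moments. Compare the lower bound of Fan et al. (2026) for their model. On $[-1,1]$ put

$$\rho(x)=\cos^2(\pi x/2),\qquad g_\pm=(1\pm\chi)/2,$$

where $\chi$ is the sign of the Chebyshev polynomial of the second kind of degree $r$. This sign function is orthogonal to all polynomials of degree less than $r$, and $r\ge3$. Hence $g_\pm$ are centered densities with equal moments up to order $r-1$, and $\int|g_+-g_-|=2$. The Fisher information of $\rho$ for location is $\pi^2$.

By (15), for each $l$ we can write $Pe_i=\sum_{j\in S_l}a_jPe_j$ with $|a|^2\le10rP_{ii}$. The derivative of $\prod_{j\in S_l}\rho(y_j)$ in direction $a$ has $L_1$ norm at most $\pi|a|$. So the law of $\sum_{j\in S_l}\epsilon_jPe_j$ has a derivative in direction $Pe_i$ that is a signed measure of norm at most $\pi\sqrt{10rP_{ii}}$.

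The convolution of these $r$ laws therefore has an $r$th derivative in direction $Pe_i$ of norm $O(P_{ii}^{r/2})$. Apply Taylor's formula to its translate by $\epsilon_iPe_i$. The terms of order less than $r$ have the same mean under $g_+$ and $g_-$. Hence the change at index $i$ costs $O(n^{-c_0r/2})=o(1/n)$. This proves Theorem 3. □

*Proof of Remark 2.* Along a subsequence, $p_n\ge n/r$ for some integer $r\ge2$. Take a one-way layout with groups of size at most $r$, and the densities (16) with $T>rT_0$. Their characteristic functions agree on $[-T_0,T_0]$, are opposite on the two bands $\pm T+[-T_0,T_0]$, and vanish elsewhere.

A vector $v\in V$ sums to zero within each group. If $\Phi_{g_+}(v)\ne0$, each group therefore has as many coordinates in the band around $T$ as in the band around $-T$. So $\Phi_{g_+}=\Phi_{g_-}$ on $V$, and $P\epsilon$ has the same law under both densities. The first step above completes the argument. For the role of such gaps in characteristic functions in repeated measurement models, see Evdokimov and White (2012). □
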